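# When Does Norm Adaptation Beat Every MMD Test? Sharp Power and Sample Complexity for Kernel Closeness Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Peng, Tian, Gong and Liu introduced the norm-adaptive maximum mean discrepancy (NAMMD) for distribution closeness testing. Their main theorem compares one asymptotically calibrated NAMMD test with one MMD test and reports a power gain of at least $1/65$ under a condition on RKHS norms. We construct a NAMMD test of level $\alpha$ at every sample size and compare it with *every* level-$\alpha$ MMD test. Its gain tends to $1-\alpha$, the largest possible value, when the gap in squared norms is much larger than the square root of the gap in squared MMD. This threshold is sharp: below it, MMD can beat every valid NAMMD test by $1-\alpha$, even though the norm condition holds. We also improve the exponent for the event that only the MMD test rejects, and determine the minimax sample complexity of NAMMD testing up to a factor $1+o(1)$. The main tools are sharp variance and relative-entropy inequalities for NAMMD, valid for all bounded nonnegative kernels.

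## 1. Introduction

Distribution closeness testing (DCT) asks whether a discrepancy between two distributions exceeds a tolerance $\epsilon$. Zhou et al. (2025), cited below as [Z], proposed NAMMD as the discrepancy, with the tolerance set by a reference pair of distributions.

Suppose the tested pair exceeds the reference pair by $\delta>0$ in squared MMD, and by $g>0$ in the sum of the squared norms of its mean embeddings. Normalize the kernel to take values in $[0,1]$, and let $m$ be the sample size. The main theorem [Z, Theorem 9] makes two assertions. An MMD rejection is accompanied by a NAMMD rejection, except with probability at most $\exp(-m(g^2/4+o(1)))$. And, for $m$ in a certain window, NAMMD alone rejects with probability at least $1/65$.

**Limitations of the Existing Guarantees.** The number $1/65$ comes from a Gaussian approximation without an error term, and the competitor is one particular MMD test. The NAMMD threshold also ignores fluctuations of the denominator, a simplification acknowledged in a footnote to the proof of [Z, Lemma 2]. When this simplification fails, the limiting type-I error can be arbitrarily close to $1/2$ (Example 2). Finally, the sample-size bound [Z, Theorem 7] has no matching lower bound.

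**Sharp Guarantees for NAMMD-based DCT.** For a single data-driven test with finite-sample level $\alpha$, we prove the following. Here $\eta>\epsilon$ is the NAMMD of the alternative, $\upsilon$ is the type-II error, $z_a$ is the upper $a$-quantile of $\mathcal N(0,1)$, and $I$ is the explicit function in (3). The numbers $n_1^2<n_2^2\le2$ are the two sums of squared norms.

| | [Z] | This paper |
|---|---|---|
| Competitor | one MMD test | every level-$\alpha$ MMD test |
| Power gain | $\ge1/65$, by Gaussian approximation | $\to1-\alpha$ for $g^{-2}\ll m\ll\delta^{-1}$; the condition $g\gg\sqrt\delta$ is sharp |
| Exponent for "only the MMD test of [Z] rejects" | $g^2/4$ | $\max\{I(\epsilon,\eta),\ 2g^2/(n_1+n_2)^2\}>g^2/4$ |
| Sample size | $\dfrac{(2z_\alpha+\sqrt{9\log(2/\upsilon)})^2}{(\eta-\epsilon)^2}$ suffices | $(1+o(1))\dfrac{(z_\alpha+z_\upsilon)^2}{2I(\epsilon,\eta)}$ is necessary and sufficient |

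The main comparison is Theorem 7 together with Corollary 8. Apart from [Z], the closest work is Blanchard and Fermanian (2021), who give finite-sample tolerant tests for Hilbert-space means with rates up to constant factors. Appendix A discusses this and other related work.

## 2. Preliminaries

**MMD and NAMMD.** Let $\kappa$ be a measurable positive-definite kernel with separable RKHS and $0\le\kappa\le K$. Rescaling leaves NAMMD unchanged, so we take $K=1$. Shift invariance is not needed. For distributions $P,Q$ with mean embeddings $\mu_P,\mu_Q$, put
$$
M=\|\mu_P-\mu_Q\|^2,\qquad n^2=\|\mu_P\|^2+\|\mu_Q\|^2,\qquad D=4-n^2,\qquad N=M/D .
$$
Thus $M$ is the squared MMD (Gretton et al., 2012), $D\in[2,4]$, and $N\in[0,1]$ is the NAMMD.

**Tests.** We observe independent samples $x_1,\dots,x_m\sim P$ and $y_1,\dots,y_m\sim Q$, with $m\ge2$. A hat denotes evaluation at the empirical distributions $\hat P,\hat Q$. Tests may be randomized, and output $1$ when they reject. A test has *level $\alpha$* if it rejects with probability at most $\alpha$ at every pair in its null hypothesis. Throughout, $\alpha\in(0,1/2)$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

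## 3. NAMMD-based DCT

**A Convex Form of the Null Hypothesis.** For $\lambda\in[0,1]$, let $F_\lambda=M+\lambda n^2$. This is a convex quadratic form in $(\mu_P,\mu_Q)$, and
$$
F_\lambda-4\lambda=D(N-\lambda).
$$
So the null $N\le\epsilon$ is the same as $F_\epsilon\le4\epsilon$. Define
$$
f_P=2\big((1+\lambda)\mu_P-\mu_Q\big),\qquad f_Q=2\big((1+\lambda)\mu_Q-\mu_P\big),
$$
$$
\sigma_\lambda^2=\operatorname{Var}_Pf_P+\operatorname{Var}_Qf_Q .
$$
Both functions take values in $[-2,4]$, so $\sigma_\lambda^2\le18$. For any other pair $(P',Q')$, expanding the squares gives
$$
F_\lambda(P',Q')=F_\lambda(P,Q)+(P'-P)f_P+(Q'-Q)f_Q+R,\qquad 0\le R\le3\rho^2, \tag{1}
$$
where $\rho^2=\|\mu_{P'}-\mu_P\|^2+\|\mu_{Q'}-\mu_Q\|^2$.

**Testing Procedure.**

**Definition 1.** For $\gamma\in(0,\alpha/2]$, put $L=\log(5/\gamma)$. Our test of the null $F_\lambda\le c$ is
$$
h_{\lambda,c,\gamma}=\mathbb I\Big[\hat F_\lambda>c+\frac{z_{\alpha-\gamma}\,\hat\sigma_\lambda}{\sqrt m}+\frac{111L}{m}\Big].
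$$
The NAMMD test at tolerance $\epsilon\in(0,1)$ is $h=h_{\epsilon,4\epsilon,\alpha/m}$.

The test is computed from the kernel matrix in $O(m^2)$ time. It uses $\sigma_\epsilon$ where [Z] uses $\sigma_0$.

## 4. Theoretical Analysis

Proofs are in Appendix B. For $t\in[0,1]$, define
$$
s(t)=\sqrt{\frac{3t}{2+t}},\qquad \omega(t)=\frac{t(1-t)(2+t)^2}{3}=\frac{4t-3t^3-t^4}{3}. \tag{2}
$$
The function $\omega$ is concave, with $\omega'\le4/3$. For $0\le t<r\le1$, define
$$
\begin{aligned}
I(t,r)&=(1+s(t))\log\frac{1+s(t)}{1+s(r)}+(1-s(t))\log\frac{1-s(t)}{1-s(r)}\\
&=2\int_{s(t)}^{s(r)}\frac{x-s(t)}{1-x^2}\,dx,
\end{aligned} \tag{3}
$$
and set $I(t,r)=0$ for $t\ge r$. For $t<r$, this is twice the relative entropy between coins with success probabilities $(1+s(t))/2$ and $(1+s(r))/2$.

The integral shows that $I$ decreases in $t$ and increases in $r$. Since $ds/dt\ge1/3$, it also gives, for $t<r$,
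$$
I(t,r)\ge\frac{(r-t)^2}{9},\qquad I(t,r)\sim\frac{(r-t)^2}{2\omega(\epsilon)}\quad\text{as }t,r\to\epsilon\in(0,1). \tag{4}
$$

We begin with the largest variance compatible with a given value of NAMMD.

**Lemma 2.** *For every pair $(P,Q)$ and every $0\le\lambda\le N$,*
$$
\sigma_\lambda^2\le\tfrac13D^2N(1-N)(2+\lambda)^2\le D^2\omega(N).
$$

This local inequality can be integrated without loss.

**Theorem 3.** *If $(P,Q)$ and $(P',Q')$ have NAMMD values $N$ and $N'$, then*
$$
\mathrm{KL}(P'\|P)+\mathrm{KL}(Q'\|Q)\ge I(N',N).
$$
*Consequently, $\Pr(\hat N\le t)\le e^{-mI(t,N)}$ for all $m$ and all $t\ge0$.*

Example 1 gives equality in the variance and entropy inequalities. By (4), the exponent is never below the exponent $(N-t)^2/9$ that [Z, Lemma 5] gives for the U-statistic estimator.

Next we control the type-I error.

**Theorem 4.** *For every $m\ge2$, the test $h_{\lambda,c,\gamma}$ has level $\alpha$ for the null $F_\lambda\le c$. Moreover, $h$ rejects whenever $\hat N>t_m$, where*
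$$
t_m=\epsilon+z_{\alpha-\alpha/m}\sqrt{\frac{\omega(\epsilon)}{m}}+\frac{71\log(5m/\alpha)}{m}.
$$

The following theorem gives the sample complexity, including its leading constant. It holds uniformly over small gaps, small type-II errors, and combinations of the two.

**Theorem 5.** *Fix $\epsilon\in(0,1)$, $\alpha\in(0,1/2)$ and $c\in(0,1)$. There is $A=A(\epsilon,\alpha,c)$ such that the following holds for all $\eta\in(\epsilon,1)$ and $\upsilon\in(0,1/2]$ with*
$$
m_0:=\frac{(z_\alpha+z_\upsilon)^2}{2I(\epsilon,\eta)}\ge A .
$$

*(a) If $m\ge(1+c)m_0$, then for every kernel, $h$ has power at least $1-\upsilon$ at every pair with $N\ge\eta$.*

*(b) Suppose $\kappa(x,x)=1$ for all $x$ and $\inf\kappa=0$, as for Gaussian and Laplace kernels on $\mathbb R^d$. If $m\le(1-c)m_0$, then no level-$\alpha$ test of $N\le\epsilon$ has power at least $1-\upsilon$ at every pair with $N\ge\eta$.*

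**Comparison between NAMMD- and MMD-based DCT.** We use the setting of [Z, Definition 8].

**Definition 6.** Let $(P_1,Q_1)$ be a reference pair, and let the samples come from $(P_2,Q_2)$. Subscripts on $M,n,D,N$ indicate the pair. Put
$$
\epsilon=N_1\in(0,1),\qquad \eta=N_2,\qquad \delta=M_2-M_1,\qquad g=n_2^2-n_1^2 .
$$
Then $D_2(\eta-\epsilon)=\delta+\epsilon g$. The two null hypotheses are $H_0^N:N\le\epsilon$ and $H_0^M:M\le M_1$. Let $\beta_N$ and $\beta_M$ be the suprema of the power at $(P_2,Q_2)$ over all level-$\alpha$ tests of $H_0^N$ and $H_0^M$, respectively.

These suprema include tests designed with knowledge of $(P_2,Q_2)$. The norm condition of [Z] is $g>0$. Their MMD test $\psi_Z$ rejects when the U-statistic for $M$ exceeds $M_1+z_\alpha\sigma_0/\sqrt m$. Here and below, $\sigma_\lambda$ is evaluated at $(P_2,Q_2)$.

**Theorem 7.** *Suppose both null hypotheses are false. The following hold for every $m\ge2$.*

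*(a) For every test $\psi$,*
$$
\Pr(\psi=1,\ h=0)\le e^{-mI(t_m,\eta)} .
$$
*If $\psi$ rejects only when $\hat M>M_1$, as $\psi_Z$ does, then also*
$$
\Pr(\psi=1,\ h=0)\le\exp\Big(-2m\big(n_2-\sqrt{4-M_1/t_m}\big)_+^2\Big).
$$

*(b) For every level-$\alpha$ test $\psi$ of $H_0^M$,*
$$
\Pr(\psi=0,\ h=1)\ \ge\ Eh-\beta_M\ \ge\ 1-e^{-mI(t_m,\eta)}-\alpha\,(M_2/M_1)^{m/2}.
$$

*(c) Suppose $\sigma_0,\sigma_\epsilon>0$. With a constant $C_\alpha$ depending only on $\alpha$, each of $Eh-\beta_M$, $Eh-E\psi_Z$ and $\beta_N-\beta_M$ differs from*
$$
\Phi\Big(\frac{\sqrt m(\delta+\epsilon g)}{\sigma_\epsilon}-z_\alpha\Big)-\Phi\Big(\frac{\sqrt m\,\delta}{\sigma_0}-z_\alpha\Big)
$$
*by at most $C_\alpha\log m\big/\big(\sqrt m\min\{\sigma_0,\sigma_\epsilon\}\big)$.*

To compare (a) with [Z, Theorem 9], assume $g>0$ and let $m\to\infty$. Their parameter $\Delta$ tends to $g/D_1$, so their exponent tends to $g^2/4$. Our second exponent tends to $2(n_2-n_1)^2$. This is larger by the factor $8/(n_1+n_2)^2>1$, which is unbounded for small norms. The first exponent, $I(\epsilon,\eta)$, is the best one depending only on $\epsilon$ and $\eta$ (Example 1).

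Part (c) shows that, up to the stated error, NAMMD wins exactly when $(\delta+\epsilon g)/\sigma_\epsilon>\delta/\sigma_0$, and that no valid NAMMD test gains more than $h$. We next find how large $g$ must be when nothing is assumed about these variances. Since $\beta_M\ge\alpha$, the gain can never exceed $1-\alpha$.

**Corollary 8 (square-root law).** *Fix $\alpha$, and consider sequences of problems with $\delta,g>0$.*

*(a) Suppose $\epsilon$ is bounded away from zero and $g/\sqrt\delta\to\infty$. For arbitrary kernels and pairs,*
$$
Eh-\beta_M\to1-\alpha\qquad\text{whenever } mg^2\to\infty\text{ and }m\delta\to0 .
$$

*(b) For the Gaussian kernel on $\mathbb R$, there is a fixed test pair, and a reference pair for all sufficiently small $\delta$ and $g$, with the following properties as $\delta,g\to0$. If $g=O(\sqrt\delta)$, no choice of $m$ gives $\beta_N-\beta_M\to1-\alpha$. If $g=o(\sqrt\delta)$, some choice of $m$ gives $\beta_N\to\alpha$ and $\beta_M\to1$.*

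Thus, once both tests must have level $\alpha$, the condition $g>0$ alone does not guarantee an advantage.

## 5. Examples

**Example 1 (extremal pairs).** Suppose $\kappa(a,a)=\kappa(b,b)=1$ and $\kappa(a,b)=0$. For $s\in[0,1]$, let
$$
P=\tfrac{1+s}2\delta_a+\tfrac{1-s}2\delta_b,\qquad Q=\tfrac{1-s}2\delta_a+\tfrac{1+s}2\delta_b . \tag{5}
$$
Then $M=2s^2$, $n^2=1+s^2$, $s(N)=s$ and $\sigma_\lambda^2=2s^2(1-s^2)(2+\lambda)^2$. This is equality in the first bound of Lemma 2. Two such pairs with $N'\le N$ give equality in the entropy bound of Theorem 3.

Take the reference and test pairs from this family with $\epsilon<\eta<1$. Then $\delta,g>0$. Let $\psi$ reject with probability $\alpha$, independently of everything else. By (12) in Appendix B.4, every level-$\alpha$ NAMMD test $\phi$ satisfies
$$
\Pr(\psi=1,\ \phi=0)\ge\alpha\big(\tfrac12-\alpha-o(1)\big)e^{-mI(\epsilon,\eta)}.
$$

**Example 2 (the denominator matters).** Take $\kappa(x,y)=e^{-(x-y)^2/2}$, $P=p\delta_0+(1-p)\delta_3$ and $Q=\delta_1$. Then
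$$
\sigma_\lambda=2\sqrt{p(1-p)}\,\Big|(1+\lambda)(2p-1)(1-e^{-9/2})-(e^{-1/2}-e^{-2})\Big| .
$$
There is $p_*\approx0.738$ at which $\sigma_0=0$, while $\sigma_\lambda>0$ for all $\lambda>0$.

Take $p\ne p_*$ near $p_*$, and set $\epsilon=N(P,Q)$. By the delta method, the estimator of [Z] has asymptotic standard deviation $\sigma_\epsilon/D$, whereas its threshold uses $\sigma_0/D$. Its limiting type-I error is therefore $1-\Phi(z_\alpha\sigma_0/\sigma_\epsilon)$, which tends to $1/2$ as $p\to p_*$.

**Example 3 (sample sizes).** For $\alpha=\upsilon=0.05$ and $\eta\downarrow\epsilon$, the coefficient of $(\eta-\epsilon)^{-2}$ in the sample size is as follows.

| $\epsilon$ | 0.01 | 0.1 | 0.3 | 0.5 | 0.7 |
|---|---|---|---|---|---|
| [Z, Theorem 7] | 81.9 | 81.9 | 81.9 | 81.9 | 81.9 |
| Theorem 5 (optimal) | 0.144 | 1.43 | 4.01 | 5.64 | 5.52 |

## 6. Conclusion

To first order, the worst case of NAMMD testing with $m$ observations per distribution is the problem of testing a coin from $2m$ tosses. One finite-sample valid test attains this limit. The same test achieves the largest possible advantage over all MMD tests when $g\gg\sqrt\delta$, and no smaller order of $g$ guarantees that advantage.

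# Appendix

## A. Relevant Works

Blanchard and Fermanian (2021) test whether two Hilbert-space means lie within a tolerance. Their upper bounds cover bounded data, and their lower bounds match up to constants for Gaussian data. Since $F_\epsilon$ is the squared norm of a mean in a product space, their method also applies to NAMMD. It does not give the constants of Theorem 5 or a comparison between the two null hypotheses.

Wolfer and Alquier (2022) give variance-adaptive confidence bounds for mean embeddings. Kania et al. (2025) study minimax rates of tolerant testing. Liu and Gandy (2026) treat kernel equivalence testing, where the two hypotheses are exchanged. Zhu et al. (2019) obtain optimal error exponents for kernel tests of exact equality.

Several techniques below are borrowed:

- Combining finite-sample validity with Gaussian efficiency goes back to Romano and Wolf (2000). Austern and Mackey (2022) achieve it with zero-bias couplings. Lemma 9 is a bound of this known type, proved here to obtain an explicit constant.
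- Integrating a Cauchy–Schwarz bound on $\chi^2$ along a mixture path is the method of Nishiyama and Sason (2020), who use it under mean and variance constraints.
- Passing from relative entropy to the probability of a convex event is due to Csiszár (1984).
- Lemma 10 is a quantitative form of the classical least-favorable-submodel argument.

The new inequalities are Lemma 2 and Theorem 3.

## B. Detailed Proofs of Theoretical Results

Because $0\le\kappa\le1$, we have $\|\kappa(\cdot,x)-\kappa(\cdot,y)\|^2\le2$. An RKHS function $w$ therefore has range of length at most $\sqrt2\|w\|$. Under any distribution,
$$
\operatorname{Var}w\le\|w\|^2/2. \tag{6}
$$

### B.1. Proof of Lemma 2

Put
$$
u=\tfrac12(\mu_P-\mu_Q),\quad v=\tfrac12(\mu_P+\mu_Q),\quad U=\|u\|^2,\quad V=\|v\|^2,\quad W=2-V .
$$
Then $U=ND/4$, $W=(2+N)D/4$ and $s(N)^2=3U/W$. The case $U=0$ is trivial, so assume $U>0$. Define
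$$
T(\tau)=\tfrac12\operatorname{Var}_P(u+\tau v)+\tfrac12\operatorname{Var}_Q(-u+\tau v).
$$
We have $\sigma_\lambda^2=8(2+\lambda)^2\,T\big(\lambda/(2+\lambda)\big)$ and $U(W/3-U)=D^2N(1-N)/24$. It therefore suffices to prove
$$
T(\tau)\le U(W/3-U)\qquad\text{for }0\le\tau\le U/W. \tag{7}
$$

Let $\Sigma_P,\Sigma_Q$ be the covariance operators of the feature map. Set $\Sigma=(\Sigma_P+\Sigma_Q)/2$ and $\Gamma=(\Sigma_P-\Sigma_Q)/2$, and put
$$
G=U+\langle u,\Sigma u\rangle/U,\qquad Y=\langle v,\Sigma v\rangle,\qquad Z=\langle u,\Gamma v\rangle .
$$
Then $T(\tau)=U(G-U)+2\tau Z+\tau^2Y$. This is convex in $\tau$, so we only need to check the two endpoints.

**The endpoint $\tau=0$.** The mixture $(P+Q)/2$ has covariance $\Sigma+u\otimes u$, whose trace is at most $1-V$. Under this mixture, $u/\|u\|$ has variance $G$. Together with (6), this gives
$$
U\le G\le\min\{1/2,\ 1-V\}. \tag{8}
$$
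Hence $3G\le1+(1-V)=W$, which is (7) at $\tau=0$.

**The endpoint $\tau=U/W$.** The uncentered second-moment operators of $P$ and $Q$ are $A+B$ and $A-B$, where
$$
A=\Sigma+u\otimes u+v\otimes v,\qquad B=\Gamma+u\otimes v+v\otimes u .
$$
Since $\kappa^2\le\kappa$, for independent $x,x'\sim P$ we have
$$
\|A+B\|_{\rm HS}^2=E\kappa(x,x')^2\le\|\mu_P\|^2,
$$
and likewise for $Q$. Averaging gives $\|A\|_{\rm HS}^2+\|B\|_{\rm HS}^2\le U+V$. On the other hand,
$$
\begin{aligned}
\|A\|_{\rm HS}^2&=\|\Sigma+u\otimes u\|_{\rm HS}^2+2Y+2\langle u,v\rangle^2+V^2\ge G^2+2Y+V^2,\\
\|B\|_{\rm HS}^2&=\|\Gamma\|_{\rm HS}^2+4Z+2UV+2\langle u,v\rangle^2\ge4Z+2UV .
\end{aligned}
$$
Thus $2Y+4Z\le J$, where $J=U+V-V^2-2UV-G^2$. As $\tau\le1$ and $Y\ge0$,
$$
T(U/W)\le U(G-U)+\frac{UJ}{2W}.
$$
It remains to show $6WG+3J\le2W^2$. With $a=1/2-G$ and $b=V-1/2$, direct expansion gives
$$
2W^2-6WG-3J=6a-3(1-2U)b+3(a-b)^2+2b^2 .
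$$
By (8), $a\ge\max\{0,b\}$ and $0\le1-2U\le1$. So the right side is nonnegative. ∎

### B.2. Proof of Theorem 3

Represent a pair $(P,Q)$ by the law $\pi$ of $(\ell,x)$, where $\ell$ is a uniform sign, $x\sim P$ if $\ell=1$, and $x\sim Q$ if $\ell=-1$. Then
$$
2\,\mathrm{KL}(\pi'\|\pi)=\mathrm{KL}(P'\|P)+\mathrm{KL}(Q'\|Q).
$$
We keep the notation of B.1, with primes for the second pair, and write $s=s(N)$ and $s'=s(N')$. We may assume $s'<s$.

**Step 1: a $\chi^2$ inequality.** For $0\le b\le s$, define
$$
r_b(\ell,x)=\sqrt{\frac3{UW}}\,\ell u(x)+\frac bW\,v(x)=\sqrt{\frac3{UW}}\Big(\ell u(x)+\frac{sb}3\,v(x)\Big).
$$
Since $sb/3\le U/W$, inequality (7) gives $E_\pi\operatorname{Var}_\pi(r_b\mid\ell)\le1-s^2$. Functions of $\ell$ alone integrate to zero against $\pi-\pi'$. So Cauchy–Schwarz yields
$$
\Big|\int r_b\,d(\pi-\pi')\Big|\le\sqrt{(1-s^2)\,\chi^2(\pi'\|\pi)} \tag{9}
$$
whenever the divergence is finite.

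Next, $\langle u,u'\rangle\le\sqrt{UU'}$ and $\langle v,v-v'\rangle\ge(V-V')/2=(W'-W)/2$. Therefore
$$
\int r_{s'}\,d(\pi-\pi')\ \ge\ s-s'\sqrt{\frac{W'}{W}}+\frac{s'}2\Big(\frac{W'}{W}-1\Big)\ \ge\ s-s', \tag{10}
$$
where the last step uses $\sqrt x\le(1+x)/2$.

**Step 2: integration.** Let $\pi_\theta=(1-\theta)\pi'+\theta\pi$, with corresponding value $s_\theta$. Let $\chi_\theta^2=\chi^2(\pi'\|\pi_\theta)$, which is finite for $\theta<1$. Applying the scalar identity
$$
a\log\frac ab-a+b=\int_0^1\frac{\theta(b-a)^2}{(1-\theta)a+\theta b}\,d\theta
$$
to densities, and using Tonelli's theorem, gives $\mathrm{KL}(\pi'\|\pi)=\int_0^1\chi^2_\theta\,d\theta/\theta$.

Let $\theta_0<1$ be the largest $\theta$ with $s_\theta=s'$. On $(\theta_0,1)$, the function $s_\theta$ is smooth and exceeds $s'$. Apply (9) and (10) with $\pi_\theta$ in place of $\pi$ to get
$$
0<s_\theta-s'\le\sqrt{(1-s_\theta^2)\chi_\theta^2}.
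$$
In particular, $s_\theta<1$. Differentiating $s=\sqrt{3U/W}$ along the path gives
$$
\dot s_\theta=\frac1\theta\int r_{s_\theta}\,d(\pi_\theta-\pi'),
$$
where $r_{s_\theta}$ is built from $\pi_\theta$. By (9), $|\dot s_\theta|\le\theta^{-1}\sqrt{(1-s_\theta^2)\chi_\theta^2}$. Multiplying the two bounds and integrating,
$$
\mathrm{KL}(\pi'\|\pi)\ge\int_{\theta_0}^1\frac{(s_\theta-s')\dot s_\theta}{1-s_\theta^2}\,d\theta=\tfrac12I(N',N).
$$
If $s=1$, we integrate up to $\theta_1<1$ and let $\theta_1\uparrow1$.

**Step 3: the tail bound.** Assume $t<N$ and that $\mathcal A=\{\hat N\le t\}$ has positive probability. Conditionally on $\mathcal A$, the $x_i$ have a common marginal $P'$ and the $y_i$ have a common marginal $Q'$. By Jensen's inequality,
$$
F_t(P',Q')\le E[\hat F_t\mid\mathcal A]\le4t,
$$
so $N'\le t$. The conditional law has relative entropy $-\log\Pr(\mathcal A)$ with respect to $P^m\otimes Q^m$. Relative entropy with respect to a product is at least the sum of the marginal relative entropies. Hence
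$$
-\log\Pr(\mathcal A)\ge m\big(\mathrm{KL}(P'\|P)+\mathrm{KL}(Q'\|Q)\big)\ge mI(t,N).\qquad∎
$$

### B.3. Proof of Theorem 4

**Lemma 9.** *Let $S$ be a finite sum of independent centered variables, each with values in an interval of length $b$, and let $\operatorname{Var}S=\sigma^2$. For $a\in(0,1/2]$,*
$$
\Pr\big(S>\sigma z_a+8b\log(1/a)\big)\le a .
$$

*Proof.* The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. Put $z=z_a$ and $l=\log(1/a)\ge\log2$. For $x\ge0$ we have the standard bounds $1-\Phi(x)\le e^{-x^2/2}/2$ and $\varphi(x)/(1-\Phi(x))\le x+1$. They give $z^2\le2l-2\log2$ and $l\le\log2+z+z^2/2$. Hence
$$
\sqrt{2l}\le z+1.2,\qquad z+1\le(z^2+3)/2\le2.2\,l .
$$
If $b(z+1)>1$, then $\sqrt{2l}+bl/3\le z+3bl$, and Bernstein's inequality proves the claim.

Now assume $b(z+1)\le1$. The zero-bias construction (Goldstein and Reinert, 1997) replaces one randomly chosen summand by a variable supported in the convex hull of its support. It gives an absolutely continuous $S^*$ with $|S^*-S|\le b$ and $E[Sq(S)]=Eq'(S^*)$ for all Lipschitz $q$.

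We use the Lipschitz solution of Stein's equation $q'(w)=wq(w)+a-\mathbb I[w>z]$, namely
$$
q(w)=\begin{cases}a\int_0^\infty e^{wx-x^2/2}\,dx,&w\le z,\\[2pt](1-a)\int_0^\infty e^{-wx-x^2/2}\,dx,&w\ge z.\end{cases}
$$
Derivatives at $z$ are taken from the left.

On $(-\infty,z]$, the ratios $q'/q$ and $q''/q$ are the first two moments of an exponential family on $(0,\infty)$. They are therefore positive and increasing. Evaluating at $z$ gives
$$
q'/q\le z+\frac{\varphi(z)}{\Phi(z)}\le z+1,\qquad q''/q\le1+z^2+\frac{z\varphi(z)}{\Phi(z)}\le z^2+\tfrac32 .
$$
On $(z,\infty)$, we have $q'<0$, the function $q''=q+wq'\le q$ is positive and decreasing, and $wq=q'+1-a$ is increasing.

Put $t=eb(z^2+3/2)\ge b$. For $|y-w|\le b$ there are three cases.

- If $w\le z$, then $q'(y)\le q'(w)+b(z^2+3/2)e^{b(z+1)}q(w)\le q'(w)+tq(w)$.
- If $z<w\le z+b$, then $q'(y)\le q'(z)=zq(z)+a\le wq(w)+a$.
- If $w>z+b$, then $q'(y)\le q'(w)+bq''(w)\le q'(w)+tq(w)$.

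In each case $(w+t)q(w)-q'(y)\ge\mathbb I[w>z+b]-a$. Substitute $w=S-t$ and $y=S^*-t$. The left side then has mean zero, so $\Pr(S>z+t+b)\le a$. Finally, $t+b\le b(2el+1.31)\le8bl$. ∎

**The level.** Write $\sigma=\sigma_\lambda$, $z=z_{\alpha-\gamma}\le\sqrt{2L}$ and $d=F_\lambda(P,Q)-c$. Apply (1) to the empirical pair, and call the linear term
$$
\Lambda=(\hat P-P)f_P+(\hat Q-Q)f_Q .
$$
We have $E\rho^2\le2/m$, and changing one observation changes $\rho$ by at most $\sqrt2/m$. By McDiarmid's inequality, with probability at least $1-e^{-L}$,
$$
\rho\le\sqrt{2/m}+\sqrt{2L/m}\le\sqrt{8L/m},\qquad\text{so that}\qquad R\le24L/m .
$$

Let $\tilde\sigma^2=\operatorname{Var}_{\hat P}f_P+\operatorname{Var}_{\hat Q}f_Q$. The linear map $(\mu_P,\mu_Q)\mapsto(f_P,f_Q)$ has norm at most $6$. By (6) and the triangle inequality, on the event above,
$$
|\hat\sigma_\lambda-\tilde\sigma|\le\sqrt{18}\,\rho\le12\sqrt{L/m}.
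$$

Theorem 10 of Maurer and Pontil (2009) states the following for $m$ i.i.d. variables in $[0,1]$. With probability at least $1-2e^{-L}$, the square root of the unbiased sample variance is within $\sqrt{2L/(m-1)}$ of the standard deviation. Applying this to $f_P$ and $f_Q$ gives
$$
\big|\tilde\sigma-\sqrt{1-1/m}\;\sigma\big|\le12\sqrt{L/m}
$$
with probability at least $1-4e^{-L}$. Also $\sigma(1-\sqrt{1-1/m})\le\sqrt{18}/m\le3/\sqrt m$.

So there is an event $\mathcal E$ of probability at least $1-\gamma$ on which $R\le24L/m$ and
$$
\frac{z|\hat\sigma_\lambda-\sigma|}{\sqrt m}\le\frac{27\sqrt2\,L}{m}\le\frac{39L}{m}.
$$
On $\mathcal E$,
$$
d+\Lambda>\frac{z\sigma}{\sqrt m}+\frac{150L}m\ \Longrightarrow\ h_{\lambda,c,\gamma}=1\ \Longrightarrow\ d+\Lambda>\frac{z\sigma}{\sqrt m}+\frac{48L}m . \tag{11}
$$
Under the null, $d\le0$. Lemma 9, with $b=6/m$ and $a=\alpha-\gamma\ge\gamma$, bounds the probability of the last inequality by $\alpha-\gamma$. Thus the test has level $\alpha$.

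**The deterministic threshold.** Suppose $h=0$ and $x=\hat N-\epsilon>0$. Lemma 2, applied to the empirical pair, gives
$$
\hat\sigma_\epsilon^2\le\hat D^2\omega(\hat N)\le\hat D^2\big(\omega(\epsilon)+4x/3\big).
$$
Put $a=z^2/m\le2L/m$ and $b=55.5L/m$. Since $\hat F_\epsilon-4\epsilon=\hat Dx$ and $\hat D\ge2$, we have $x\le\sqrt{a(\omega(\epsilon)+4x/3)}+b$. Solving this inequality gives
$$
x\le\sqrt{a\,\omega(\epsilon)}+b+\tfrac43a+\sqrt{\tfrac43ab}\le\sqrt{a\,\omega(\epsilon)}+\frac{71L}{m}.
$$
So $\hat N\le t_m$. ∎

### B.4. Proof of Theorem 5

It suffices to prove that both claims hold eventually along any sequence of parameters with $m_0\to\infty$. Passing to subsequences, assume $\eta\to\eta_\infty$ and $\upsilon\to\upsilon_\infty$. Note that $\sqrt m(t_m-\epsilon)\to z_\alpha\sqrt{\omega(\epsilon)}$.

**Part (a), when $\upsilon_\infty>0$.** Here $\eta\to\epsilon$. By (4),
$$
\sqrt{m_0}(\eta-\epsilon)\to(z_\alpha+z_{\upsilon_\infty})\sqrt{\omega(\epsilon)}.
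$$
For $m\ge(1+c)m_0$, the function
$$
H(r)=r-t_m-z_\upsilon\sqrt{\omega(r)/m}-24\log(1/\upsilon)/m
$$
is therefore eventually positive at $r=\eta$. It is convex, and negative at $t_m<\eta$. So it is positive on $[\eta,1]$.

Take any pair with $N\ge\eta$, and set $\lambda=t_m$. If $h=0$, then $\hat N\le t_m$ by Theorem 4. By (1), Lemma 2 and $D\ge2$,
$$
-\Lambda\ge D(N-t_m)>\frac{z_\upsilon\sigma_\lambda}{\sqrt m}+\frac{48\log(1/\upsilon)}m .
$$
By Lemma 9, this has probability at most $\upsilon$.

**Part (a), when $\upsilon_\infty=0$.** Now $m_0I(\epsilon,\eta)\sim\log(1/\upsilon)\to\infty$. We claim that $I(t_m,\eta)/I(\epsilon,\eta)\to1$.

- If $\eta_\infty=\epsilon$, then $\sqrt m(\eta-\epsilon)\to\infty$, and the claim follows from (4).
- If $\epsilon<\eta_\infty<1$, it follows by continuity.
- If $\eta_\infty=1$, it follows from $I(t,\eta)=(1-s(t))\log\frac1{1-s(\eta)}+O(1)$ for $t$ near $\epsilon$.

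By Theorems 3 and 4, the type-II error is at most $e^{-mI(t_m,\eta)}\le\upsilon^{1+c-o(1)}$, which is eventually below $\upsilon$.

**Part (b).** A test may discard observations, so take $m=\lfloor(1-c)m_0\rfloor$. Suppose a test with the stated level and power exists.

Choose points $a,b$ with $k=\kappa(a,b)$ small. The pair (5) then satisfies
$$
s(N)=s\sqrt{3(1-k)/(3-k)}.
$$
On these pairs, the data amount to $2m$ independent tosses with success probability $(1+s)/2$, where a success is $x_i=a$ or $y_i=b$.

Keep $m$ fixed and let $k\to0$. By compactness, the induced rejection probabilities on $\{0,1\}^{2m}$ have a convergent subsequence. The limit is a coin test with size at most $\alpha$ at $p_0=(1+s(\epsilon))/2$ and power at least $1-\upsilon$ at $p_1=(1+s(\eta))/2$.

Let $B$ be the number of successes. If $\upsilon_\infty>0$, the Neyman–Pearson lemma and the central limit theorem for $B$ bound the limiting power by
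$$
\Phi\big(\sqrt{1-c}\,(z_\alpha+z_{\upsilon_\infty})-z_\alpha\big)<1-\upsilon_\infty,
$$
a contradiction.

For the other case, the likelihood ratio of $p_1$ to $p_0$ is at least $e^{-mI(\epsilon,\eta)}$ on $\{B\ge2mp_0\}$. This event has $p_0$-probability $1/2+o(1)$. Hence
$$
\Pr\nolimits_{p_1}(\text{accept})\ge\big(\tfrac12-\alpha-o(1)\big)e^{-mI(\epsilon,\eta)} . \tag{12}
$$
If $\upsilon_\infty=0$, the right side is $\upsilon^{1-c+o(1)}>\upsilon$, again a contradiction. ∎

### B.5. Proof of Theorem 7

**Lemma 10.** *Let $d=F_\lambda(P,Q)-c>0$ and $\sigma=\sigma_\lambda>0$. Put $t=\sqrt m\,d/\sigma$ and $r=1/(\sigma\sqrt m)$. At $(P,Q)$, the power of $h_{\lambda,c,\alpha/m}$ is within $C_\alpha r\log m$ of $\Phi(t-z_\alpha)$. Every level-$\alpha$ test of $F_\lambda\le c$ has power at most $\Phi(t-z_\alpha)+C_\alpha r$ there.*

*Proof.* Let $\xi(x,y)=f_P(x)-Pf_P+f_Q(y)-Qf_Q$. It satisfies $|\xi|\le12$ and has variance $\sigma^2$. By the Berry–Esseen theorem,
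$$
S=\frac{\sqrt m\,\Lambda}{\sigma}=\frac1{\sigma\sqrt m}\sum_i\xi(x_i,y_i)
$$
is within $O(r)$ of $\mathcal N(0,1)$ in Kolmogorov distance. The first claim follows from (11), because $\alpha/m$ and $z_{\alpha-\alpha/m}-z_\alpha$ are both $O_\alpha(1/m)=O_\alpha(r)$.

For the second claim, fix a small $c_0=c_0(\alpha)>0$. The claim is trivial if $r\ge c_0$. It is also trivial if $tr\ge c_0$, since then $1-\Phi(t-z_\alpha)\le C_\alpha/t\le C_\alpha r/c_0$. So assume $r<c_0$ and $tr<c_0$.

For $0\le\theta\le1$, let $P_\theta\otimes Q_\theta$ have density proportional to $e^{-\theta\xi}$ with respect to $P\otimes Q$. This density is uniformly $e^{O(\theta)}$, so every variance changes by a factor $1+O(\theta)$. We have
$$
\frac d{d\theta}E_\theta\xi=-\operatorname{Var}_\theta\xi,\qquad\Big\|\frac d{d\theta}\mu_{P_\theta}\Big\|^2\le\operatorname{Var}_{P_\theta}f_P,
$$
and likewise for $Q$. Thus $E_\theta\xi=-\theta\sigma^2(1+O(\theta))$, and $\rho^2=O(\theta^2\sigma^2)$ in (1). It follows that
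$$
F_\lambda(P_\theta,Q_\theta)\le c+d-\theta\sigma^2(1-C\theta)
$$
for a universal $C$. Since $d/\sigma^2=tr$, the choice $\theta=tr(1+4Ctr)$ puts the tilted pair in the null, provided $c_0$ is small.

The most powerful level-$\alpha$ test of this pair against $(P,Q)$ rejects for large $S$. Under the tilted pair, $S$ has mean $-t(1+O(tr))$ and standard deviation $1+O(tr)$. By Berry–Esseen, the critical value is at least $z_\alpha-t-C_\alpha(1+t^2)r$. The power is therefore at most
$$
\Phi\big(t-z_\alpha+C_\alpha(1+t^2)r\big)+O(r).
$$
The claim follows because $(1+t^2)\sup_{x\ge t-z_\alpha}\varphi(x)$ is bounded over $t\ge0$. ∎

**Part (a).** By Theorem 4, $h=0$ implies $\hat N\le t_m$. Theorem 3 then gives the first bound.

If also $\hat M>M_1$, then $\hat D>M_1/t_m$. So $\hat n<\nu$, where $\nu=\sqrt{4-M_1/t_m}$. Suppose $\nu<n_2$, since otherwise there is nothing to prove. By Cauchy–Schwarz,
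$$
n_2\hat n\ge\frac1m\sum_i\mu_{P_2}(x_i)+\frac1m\sum_i\mu_{Q_2}(y_i).
$$
The right side has mean $n_2^2$. Its summands lie in $[0,\|\mu_{P_2}\|/m]$ or $[0,\|\mu_{Q_2}\|/m]$, and the squared lengths of these intervals add to $n_2^2/m$. Hoeffding's inequality gives $\Pr(\hat n<\nu)\le e^{-2m(n_2-\nu)^2}$.

To see that $\psi_Z$ is covered, put $w_i=\kappa(\cdot,x_i)-\kappa(\cdot,y_i)$, with average $\bar w$. The U-statistic of [Z] equals
$$
\hat M-\frac1{m(m-1)}\sum_i\|w_i-\bar w\|^2\ \in\ \Big[\hat M-\frac2{m-1},\ \hat M\Big]. \tag{13}
$$

**Part (b).** Let $q=(1+\sqrt{M_1/M_2})/2$, so that $q\ge(M_1/M_2)^{1/4}$. The pair
$$
P'=qP_2+(1-q)Q_2,\qquad Q'=qQ_2+(1-q)P_2
$$
has squared MMD $(2q-1)^2M_2=M_1$, so it lies in $H_0^M$. As measures,
$$
(P')^m\otimes(Q')^m\ge q^{2m}\,P_2^m\otimes Q_2^m .
$$
Thus $\beta_M\le\alpha q^{-2m}\le\alpha(M_2/M_1)^{m/2}$. Combine this with $Eh\ge1-e^{-mI(t_m,\eta)}$ and $\Pr(\psi=0,h=1)\ge Eh-E\psi$.

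**Part (c).** Apply Lemma 10 with $(\lambda,c,d)=(\epsilon,4\epsilon,\delta+\epsilon g)$ and with $(\lambda,c,d)=(0,M_1,\delta)$. Both tests in that lemma have level $\alpha$ by Theorem 4, so this determines $Eh$, $\beta_N$ and $\beta_M$ to the stated accuracy.

For $\psi_Z$, use (1), (13) and the event $\mathcal E$ with $\lambda=0$ and $\gamma=\alpha/m$. On this event the U-statistic equals $M_2+\Lambda+O(L/m)$. The Berry–Esseen argument in Lemma 10 then applies unchanged. ∎

### B.6. Proof of Corollary 8

**Part (a).** Let $\epsilon\ge\epsilon_0>0$. Then $\eta-\epsilon\ge\epsilon_0g/4$, while $t_m-\epsilon=O_\alpha(m^{-1/2})$. If $mg^2\to\infty$, then (4) gives $mI(t_m,\eta)\to\infty$. Also $M_1\ge2\epsilon_0$, so
$$
(M_2/M_1)^{m/2}\le e^{m\delta/(4\epsilon_0)}\to1 .
$$
Theorem 7(b) and $\beta_M\ge\alpha$ complete the proof.

**Part (b).** Take the pair of Example 2 with $p=p_*$ as the test pair. It satisfies $0<M_2<n_2^2<2$. The reference pair $P_1=\mathcal N(0,\tau^2)$, $Q_1=\mathcal N(b,\tau^2)$ has
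$$
n_1^2=\frac2{\sqrt{1+2\tau^2}},\qquad M_1=n_1^2\big(1-e^{-b^2/(2+4\tau^2)}\big).
$$
It can therefore realize any values $0<M_1<n_1^2<2$, and hence all small $\delta,g>0$. As $\delta,g\to0$, we have $\epsilon\to\eta$ and $\sigma_\epsilon\to\sigma_\eta>0$, while $\sigma_0=0$.

We record two facts.

1. *If $m\delta\to\infty$, then $\beta_M\to1$.* Use $h_{0,M_1,\gamma}$ with $\gamma=1/(m\delta)$. Here $\Lambda=0$ almost surely, and eventually $\delta>150L/m$. By (11), the power is at least $1-\gamma$.
2. *By Lemma 10,* $\beta_N\le\Phi\big(\sqrt m(\delta+\epsilon g)/\sigma_\epsilon-z_\alpha\big)+O(m^{-1/2})$.

Suppose $g=O(\sqrt\delta)$ and $\beta_N-\beta_M\to1-\alpha$. Then $\beta_N\to1$. Since $\beta_N$ is nondecreasing in $m$, the second fact forces $m(\delta+g)^2\to\infty$. Hence $m\delta\to\infty$, and the first fact gives $\beta_M\to1$, a contradiction.

If $g=o(\sqrt\delta)$, choose $m$ with $m\delta\to\infty$ and $m(\delta+g)^2\to0$. The two facts give $\beta_M\to1$ and $\beta_N\to\alpha$. ∎

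## C. Limitation Statement

As in [Z], the comparison concerns two different null hypotheses set by one reference pair. It does not decide which discrepancy suits a given application.

The constant $111$ is not optimized, so $h$ is conservative for small samples, and we report no experiments. Theorem 7(a) improves the limiting exponent of [Z], but not necessarily their numerical bound at every $m$.

Theorem 5 keeps $\epsilon$ and $\alpha$ fixed. Theorem 3 concerns only the lower tail of $\hat N$, and we have not proved a sharp upper-tail counterpart. All results assume independent samples and a bounded nonnegative kernel chosen independently of them.
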